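\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{PROPOSITION}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}
\newtheorem{remark}[thm]{REMARK}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\oK}{\mathring{K}}
\newcommand{\ov}{\overline{v}}
\newcommand{\uv}{\underline{v}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Border Avoidance under Tangential Noise:\\ Optimal Mean Conditions on the Outward Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditions of \cite{Goreac} for staying off the border of a smooth compact domain $K\subset\R^N$ involve the extreme values of the outward velocity on the level sets of the distance to $\partial K$. We determine how far these extreme values can be replaced with $L^p$ means in an Osgood-type test. The setting is that of controlled diffusions with bounded continuous coefficients, whose noise is tangent to the level sets and nondegenerate along them. First, when the outward velocity is positive, the test with the harmonic mean is necessary, and it must hold near every border point. Second, the test with the $L^{N-1}$ mean is sufficient. The arithmetic mean is enough if the diffusion coefficient is Lipschitz and uncontrolled. Finally, examples on the ball, with drifts of any H\"older exponent below $1$, show that the exponents $-1$, $N-1$ and $1$ are optimal in these classes, and that no finite exponent works once a controlled normal noise of Lipschitz size is allowed. For spherical Brownian noise, every positive velocity left undecided by the harmonic and arithmetic tests has one rearrangement that avoids the border and another that hits it.
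\end{abstract}

\noindent\textbf{\textit{MSC:}} 93E20; 60J60; 60H10; 34H05

\section{Introduction}

A set is \textit{invariant} for a controlled system when all trajectories starting in it remain there, and \textit{viable} when a suitable control achieves this. For closed sets, these properties are decided by conditions on the border. For the interior $\oK$ of a compact domain $K$, one also has to know how fast the border can be approached. If $K$ is of class $C^{2,1}$ and the coefficients are Lipschitz, then $K$ and $\oK$ behave alike. This was proven for invariance by Cannarsa, Da Prato and Frankowska \cite{CDF}, for viability (under a convexity assumption) by Buckdahn, Frankowska and Quincampoix \cite{BFQ}, and for near-viability by Goreac \cite{Goreac}.

The paper \cite{Goreac} also asks how much of the Lipschitz assumption is needed. It singles out the \textit{outward velocity} $v=(-\mathcal L\delta)^+$, where $\delta$ is the oriented distance to $\partial K$ and $\mathcal L$ is the generator. Let $M_p(v;y)$ be the power mean of order $p$ of $v$ on the level set $\{\delta=y\}$, and consider the Osgood-type condition
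\begin{equation*}
\int_{0+}\frac{dy}{M_p(v;y)}=\infty. \tag{$O_p$}
\end{equation*}
It becomes stronger as $p$ increases. The conditions of \cite{Goreac} lie at the two ends of this scale. The necessary dichotomy of \cite[Proposition 3.6]{Goreac} concerns the minimum of $v$ and follows from $(O_{-\infty})$. Sufficiency rests on a uniform bound of the type $v\le C\delta$, which implies $(O_{+\infty})$. Moreover, \cite[Example 3.10]{Goreac} shows that the necessary condition cannot be imposed at each border point, because tangential motion may carry a trajectory away from the region where $v$ is large.

The same gap appears with any test function that depends on $\delta$ alone. This covers Khasminskii's test \cite{Kh} (see \cite{BX} for a recent account) and the Lyapunov functions of Bardi, Cesaroni and Rossi \cite{BCR} for non-Lipschitz coefficients. Tests involving integrals over spheres are known for symmetric elliptic diffusions \cite{Ich}. It is also known that suitably designed noises prevent explosion \cite{Sch,Mau}. We are not aware of earlier tests by means for the degenerate, non-symmetric systems studied here.

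Our purpose is to find how far the gap can be closed when the tangential motion is random. We assume that, near $\partial K$, the noise is tangent to the level sets of $\delta$ and nondegenerate along them (Assumption (T) below). The paper has three aims.

The first is a stronger necessary condition. If the outward velocity is positive inside $K$ near the border and $\oK$ is near-viable, then $1/v$ is integrable near no border point (Theorem \ref{ThmNec}). In particular, $(O_{-1})$ holds.

The second is a weaker sufficient condition. For merely continuous coefficients, $(O_{N-1})$ implies that no trajectory reaches the border, whatever the control (Theorem \ref{ThmCtrl}). If the diffusion coefficient is Lipschitz and does not depend on the control, then $(O_1)$ is enough in every dimension (Theorem \ref{ThmFlux}). In that case, only the total outward flux through the level sets has to be small.

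The third is to show that these results cannot be improved. Propositions \ref{PropHolder} and \ref{PropNormal} complete the following table, for every $N\ge2$.
\begin{center}
\begin{tabular}{l|c|c}
Class of systems & $(O_p)$ is necessary & $(O_p)$ is sufficient\\ \hline
(T), Lipschitz uncontrolled noise & iff $p\le-1$ & iff $p\ge1$\\
(T), controlled noise & iff $p\le-1$ & iff $p\ge N-1$\\
controlled normal noise $O(\delta)$ allowed & for no finite $p$ & for no finite $p$
\end{tabular}
\end{center}
Necessity refers to near-viability, among systems with positive outward velocity, and sufficiency refers to invariance. The ellipticity constant is not fixed in advance. The last line shows that, for general Lipschitz noise, the minimum and the maximum in \cite{Goreac} cannot be replaced with power means. For spherical Brownian noise on the ball we prove more: the arithmetic and harmonic tests are the best possible among \textit{all} criteria that use only the distribution of a positive $v$ on each level set (Theorem \ref{ThmRearr}).

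Section \ref{SecPrelim} fixes the notation and recalls Krylov's estimate. The necessary condition is stated in Section \ref{SecNec}, the sufficient conditions in Section \ref{SecSuff}, and the counterexamples in Section \ref{SecEx}. Section \ref{SecProofs} contains the proofs.

\section{Preliminaries}\label{SecPrelim}
\subsection{Notation, Definitions}

Let $N\ge2$ and $n:=N-1$. The set $K\subset\R^N$ is a compact domain of class $C^{2,1}$, and $\delta$ is the oriented distance to $\partial K$, positive in $\oK$. We fix $\eps_0>0$ such that $\delta$ is $C^2$ near $K_{\eps_0}:=\{0\le\delta\le\eps_0\}$, and we set $\Sigma_y:=\{\delta=y\}$. The letters $c,C$ denote positive constants that may change from line to line. We also fix a smooth function $\psi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

The control space $U$ is a compact metric space. The coefficients $b$ and $\sigma$ are bounded and continuous on $\R^N\times U$, with values in $\R^N$ and $\R^{N\times d}$. A \textit{trajectory} is a continuous adapted solution of
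\begin{equation}\label{SDE}
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t
\end{equation}
on some filtered probability space, with a $d$-dimensional Brownian motion $W$ and a progressively measurable $U$-valued process $u$. Trajectories exist from every initial point (take a constant control). No uniqueness is assumed. We write
\[
\tau:=\inf\{t\ge0:X_t\notin\oK\},\qquad
\mathcal L^u\varphi:=\tfrac12\Tr[\sigma\sigma^*(\cdot,u)D^2\varphi]+\langle b(\cdot,u),D\varphi\rangle .
\]

\begin{definition}
The set $\oK$ is called
\begin{itemize}
\item[i.] invariant if $\tau=\infty$ a.s.\ for every trajectory starting from a point of $\oK$;
\item[ii.] viable if, from each point of $\oK$, some trajectory has $\tau=\infty$ a.s.;
\item[iii.] near-viable if, for each $x\in\oK$, the infimum of $\E\int_0^\infty e^{-t}\mathbf 1_{\{X_t\notin\oK\}}dt$ over the trajectories starting from $x$ is $0$.
\end{itemize}
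\end{definition}

Each property implies the next one. Our sufficient conditions give the strongest of the three, and our necessary condition follows from the weakest. On $K_{\eps_0}$, the largest and the smallest outward velocities are the continuous functions
\[
\ov(x):=\max_{u\in U}\big(-\mathcal L^u\delta(x)\big)^+,\qquad \uv(x):=\min_{u\in U}\big(-\mathcal L^u\delta(x)\big)^+ .
\]
For a continuous $v\ge0$ and a real $p\ne0$, we set
\[
M_p(v;y):=\Big(\frac1{|\Sigma_y|}\int_{\Sigma_y}v^p\,dS\Big)^{1/p}.
\]
The values $p=+\infty$ and $p=-\infty$ stand for the maximum and the minimum. We say that $v$ \textit{satisfies} $(O_p)$ if $\int_0^\eps dy/M_p(v;y)=\infty$ for every $\eps\in(0,\eps_0]$, with the convention $1/0=\infty$.

\medskip\noindent\textbf{Assumption (T).} There is $\kappa>0$ such that, for all $(x,u)\in K_{\eps_0}\times U$,
\begin{itemize}
\item[(T1)] $\sigma^*(x,u)D\delta(x)=0$;
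\item[(T2)] $|\sigma^*(x,u)\zeta|^2\ge\kappa|\zeta|^2$ for every $\zeta$ orthogonal to $D\delta(x)$.
\end{itemize}

\subsection{Some Tools}

Assume (T) and let $\bar x\in\partial K$. Take Euclidean coordinates $x=(x',x_N)$ centered at $\bar x$, with $D\delta(\bar x)=e_N$. For all small $R\le\min\{\eps_0,1/2\}$, the map $x\mapsto(\xi,y):=(x',\delta(x))$ is a $C^2$ diffeomorphism from a neighborhood of $\bar x$, on which $\partial_N\delta\ge1/2$, onto a neighborhood of $[-R,R]^N$. We identify points with their images and call
\[
Q:=(-R,R)^n\times(0,R)
\]
a \textit{box at} $\bar x$. While a trajectory $X=(\xi,Y)$ is in $Q$, it satisfies
\begin{equation}\label{Local}
d\xi_t=\beta_t\,dt+s_t\,dW_t,\qquad dY_t=-w_t\,dt,\qquad |\beta_t|,|w_t|\le\Lambda,\qquad \Lambda^{-1}I\le s_ts_t^*\le\Lambda I .
\end{equation}
Here $w_t=-\mathcal L^{u_t}\delta(X_t)$, and $\Lambda$ does not depend on $R$. The lower bound follows from (T), since the component of $(\zeta',0)$ orthogonal to $D\delta$ has length at least $|\zeta'|/2$. We also have $d\xi\,dy\le dx$ and
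\begin{equation}\label{Norms}
\|v(\cdot,y)\|_p:=\|v(\cdot,y)\|_{L^p((-R,R)^n)}\le CM_p(v;y)\qquad(p\ge1).
\end{equation}
We denote by $\theta$ the minimum of $1$ and the exit time from $Q$.

\begin{lem}\label{LemLoc}
Assume (T) and choose a box at each point of $\partial K$. If $\oK$ is not invariant, then for one of these boxes $Q$ there are $y_1>0$ and a trajectory, with a random initial point in $Q\cap\{y\ge2y_1\}$, such that $\P(Y_\theta=0)>0$.
\end{lem}

We shall use the following case of Krylov's estimate \cite[Theorem 2.2.2]{KrBook}; see also \cite[Lemma 4.1]{Kr20}.

\begin{proposition}[Krylov]\label{PropKrylov}
Let $n\ge1$, let $d\xi_t=\beta_tdt+s_tdW_t$ be an It\^o process in $\R^n$, and let $\theta\le1$ be a stopping time. Assume that $\xi_t\in[-1,1]^n$, $|\beta_t|\le\Lambda$ and $\Lambda^{-1}I\le s_ts_t^*\le\Lambda I$ for $t<\theta$. Then, for every bounded progressively measurable $r\ge0$ and every Borel $f\ge0$,
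\[
\E\int_0^\theta r_t^{\frac1{n+1}}f\Big(\int_0^tr_{t'}\,dt',\,\xi_t\Big)dt\le C(n,\Lambda)\,\|f\|_{L^{n+1}(\R^{n+1})}.
\]
\end{proposition}

The constant does not depend on $r$. This allows us to use the distance to the border as a clock.

\section{On a Necessary Condition for the Near-Viability of Open Sets}\label{SecNec}

\begin{thm}\label{ThmNec}
Assume (T). Suppose that some $\bar x\in\partial K$ has a neighborhood $B$ such that
\begin{equation}\label{Harm}
\uv>0\ \text{ on }B\cap\oK\qquad\text{and}\qquad\int_{B\cap\oK}\frac{dx}{\uv(x)}<\infty .
\end{equation}
Then, for every $t>0$, $\P(\tau\le t)\to1$ as the initial point tends to $\bar x$, uniformly over all trajectories. Moreover, $\oK$ is not near-viable. In particular, if $\uv>0$ on $K_{\eps_0}\setminus\partial K$ and $\oK$ is near-viable, then $\uv$ satisfies $(O_{-1})$.
\end{thm}

The proof is given in Section \ref{SecProofs}.

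\begin{remark}
\begin{itemize}
\item[i.] Condition (\ref{Harm}) allows $\liminf\uv/\delta=0$ at every border point. The theorem therefore applies to systems that satisfy the necessary condition of \cite[Proposition 3.6]{Goreac}. It also shows that, under (T), a single border point can destroy near-viability, in contrast with \cite[Example 3.10]{Goreac}.
\item[ii.] Positivity is assumed because a trajectory may stay forever on a level set where the normal velocity vanishes, and such level sets do not prevent $1/\uv$ from being integrable.
\end{itemize}
\end{remark}

\section{Border Avoidance for Diffusions with Tangential Noise}\label{SecSuff}

In the first result, the control may act on both coefficients.

\begin{thm}\label{ThmCtrl}
Assume (T). If $\ov$ satisfies $(O_{N-1})$, then $\oK$ is invariant.
\end{thm}

If the control acts on the drift only, the exponent no longer depends on the dimension.

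\begin{thm}\label{ThmFlux}
Assume (T), and assume that $\sigma$ is Lipschitz on $K_{\eps_0}$ and independent of $u$. If $\ov$ satisfies $(O_1)$, that is, if
\[
\int_0^\eps\Big(\int_{\Sigma_y}\ov\,dS\Big)^{-1}dy=\infty\qquad\text{for every }\eps\in(0,\eps_0],
\]
then $\oK$ is invariant.
\end{thm}

Here is the idea behind Theorem \ref{ThmFlux}. Suppose that $\xi$ is a Brownian motion and $\dot Y=-v(\xi,Y)<0$. Formally, the density $\rho$ of $\xi$ at the passage through the level $y$ solves $-\partial_y\rho=\frac12\Delta(\rho/v)$. The duality estimate of Pierre and Schmitt \cite{PS}, which comes from reaction-diffusion systems, bounds $\iint\rho^2/v$ without any regularity of $v$. By the Cauchy--Schwarz inequality, this bounds $\int(\int\rho\,d\xi)^2(\int v\,d\xi)^{-1}dy$. The proof in Section \ref{SecProofs} is a probabilistic version of this computation. It allows controls, variable coefficients and a non-monotone $Y$.

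\begin{example}
Write the points of the unit ball as $x=(1-y)\omega$ with $|\omega|=1$. For $\eps\in(0,1)$ and $N-1\le p<\infty$, let $v=y^{1-\eps}\psi(\omega_1y^{-p\eps})$. Then $M_\infty(v;y)=y^{1-\eps}$, while $M_p(v;y)\le Cy$. The solutions of $\dot x=v\,\omega$ with $\omega_1=0$ reach the border in finite time, so (T2) cannot be dropped from the theorems. On the other hand, $\oK$ is invariant for every system satisfying (T) with $\ov=v$.
\end{example}

\section{Optimality: Some (Counter)Examples}\label{SecEx}

In this section, $K$ is the closed unit ball, $\eps_0=1/2$, and $x=(1-y)\omega$ with $\omega\in S^n$. We write $X=(1-Y)\Theta$ accordingly, and we set $P:=I-\omega\omega^*$. A \textit{profile} is a continuous function $v\ge0$ on $S^n\times[0,1/2]$ with $v(\cdot,0)=0$. It is extended by $0$ to $y<0$, and it is called \textit{positive} if $v>0$ for $y>0$. Coefficients are specified for $1/2\le|x|\le3/2$. They are extended homogeneously, with degree one inside this annulus and degree zero outside.

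The basic model is $\sigma=|x|P$, $b=-\frac n2x+v\,\omega$. In the annulus it reads
\begin{equation}\label{Model}
d\Theta_t=P\,dW_t-\tfrac n2\Theta_t\,dt,\qquad dY_t=-v(\Theta_t,Y_t)\,dt .
\end{equation}
Thus $\Theta$ is a Brownian motion on $S^n$, Assumption (T) holds, $\ov=\uv=v$, and $\partial K$ is absorbing.

\subsection{Rearrangements of the Outward Velocity}

A profile $\tilde v$ is a \textit{rearrangement} of $v$ if, for each $y$, the functions $\tilde v(\cdot,y)$ and $v(\cdot,y)$ have the same law under the uniform measure on $S^n$.

\begin{thm}\label{ThmRearr}
Let $v$ be a positive profile, and consider (\ref{Model}) with $v$ replaced by its rearrangements.
\begin{itemize}
\item[i.] If $v$ satisfies $(O_1)$, then $\oK$ is invariant for every rearrangement. Otherwise, there is a rearrangement for which all trajectories starting in $K_{1/2}$ have $\E\tau<\infty$.
\item[ii.] If $v$ satisfies $(O_{-1})$, then $\oK$ is invariant for some rearrangement. Otherwise, $\oK$ is near-viable for none.
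\end{itemize}
\end{thm}

Hence both behaviors occur whenever $(O_{-1})$ holds and $(O_1)$ fails. The two constructions are modeled on the laminates that attain the arithmetic and harmonic bounds in homogenization \cite{JKO}.

\subsection{Optimality of the Exponents for H\"older Drifts}

The exponents do not improve when the drift is almost Lipschitz. Given $\alpha\in(0,1)$, we call \textit{$\alpha$-system} a system (\ref{SDE}) with the following properties: $\sigma$ is Lipschitz and $b$ is $\alpha$-H\"older in $x$, uniformly in $u$; the sphere $\partial K$ is absorbing; and $-\mathcal L^u\delta$ is a profile $v$ that does not depend on $u$.

\begin{proposition}\label{PropHolder}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[i.] For $0<p<1$, there is an $\alpha$-system of the form (\ref{Model}) with $M_p(v;y)\le Cy$ for which $\oK$ is not invariant.
\item[ii.] For $0<p<N-1$, there is an $\alpha$-system satisfying (T), with controlled noise and $M_p(v;y)\le Cy$, for which $\oK$ is not invariant.
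\item[iii.] For $-1<p<0$, there is an $\alpha$-system of the form (\ref{Model}), with $v$ positive and $M_p(v;y)\ge cy^\gamma$ for some $\gamma<1$, for which $\oK$ is invariant.
\end{itemize}
\end{proposition}

\begin{remark}
For $N\ge3$, the proof also shows that Theorem \ref{ThmFlux} fails under an arbitrarily weak control of the noise. In assertion ii, the constant $\kappa$ depends on $p$. We do not determine the best exponent for a prescribed ellipticity ratio.
\end{remark}

\subsection{Noise with a Normal Component}

The Lipschitz setting of \cite{Goreac} allows a normal noise of size $O(\delta)$. The next result shows that (T1) cannot be relaxed to this bound in Theorems \ref{ThmNec} and \ref{ThmCtrl}, whatever finite exponent is used.

\begin{proposition}\label{PropNormal}
Let $\alpha\in(0,1)$ and $0<p<\infty$. Among the $\alpha$-systems with controlled noise that satisfy (T2) and $|\sigma^*D\delta|\le2\delta$ on $K_{1/2}$, and have a positive profile, there are
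\begin{itemize}
\item[i.] one with $M_p(v;y)\le Cy$ for which $\oK$ is not invariant;
\item[ii.] one with $M_{-p}(v;y)\ge cy^\gamma$, for some $\gamma<1$, for which $\oK$ is viable.
\end{itemize}
\end{proposition}

\section{Proofs of the Results}\label{SecProofs}
\subsection{Proofs for Sections \ref{SecPrelim} and \ref{SecNec}}

\begin{proof}[Proof of Lemma \ref{LemLoc}]
Finitely many of the open coordinate cubes $(-R,R)^N$ cover $\partial K$. Take a trajectory starting in $\oK$ with $\P(\tau<\infty)>0$. On $\{\tau<\infty\}$, the point $X_\tau$ lies in one of these cubes. By continuity, there is a rational $t_0\ge0$ with $\tau-1<t_0<\tau$ such that $X$ stays in the corresponding box $Q$ during $[t_0,\tau)$. There is also a rational $y_1>0$ with $Y_{t_0}\ge2y_1$. Since the possible triples $(Q,t_0,y_1)$ are countably many, one of them works with positive probability. It remains to shift time by $t_0$ and to condition on $\{X_{t_0}\in Q,\ Y_{t_0}\ge2y_1\}$.
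\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmNec}]
Take a box at $\bar x$ with $[-R,R]^N\subset B$, and an initial point $(\xi_0,y_0)\in Q\cap[-R/2,R/2]^N$. Let $\theta'$ be the exit time from $(-R,R)^N$, so that $\theta=1\wedge\tau\wedge\theta'$. Since the coefficients are bounded, $\P(\theta'\le t)\le Ct$, uniformly over these initial points and over all trajectories.

For $t<\theta$, we have $w_t\ge\uv(\xi_t,Y_t)>0$, and the integral of $w$ over $[0,t]$ equals $y_0-Y_t$. Apply Proposition \ref{PropKrylov} with $r_t=w_t\mathbf 1_{\{t<\theta\}}$ and with $f(z,\xi)=\uv(\xi,y_0-z)^{-1/N}$ on $[0,y_0)\times(-R,R)^n$, extended by $0$. This gives
\[
\E\theta\le\E\int_0^\theta\Big(\frac{w_t}{\uv(\xi_t,Y_t)}\Big)^{1/N}dt\le C\Big(\int_{Q\cap\{y\le y_0\}}\frac{d\xi\,dy}{\uv}\Big)^{1/N}=:\gamma(y_0).
\]
By (\ref{Harm}), $\gamma(y_0)\to0$ as $y_0\to0$. For $t<1$, we get $\P(\tau>t)\le\gamma(y_0)/t+Ct$. The choice $t=\gamma(y_0)^{1/2}$ proves the first assertion.

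Next, fix $t_0>0$ such that $\P(\theta'\le t_0)\le1/4$ for all trajectories as above. Then fix an initial point such that $\P(\tau>t_0/2)\le1/4$ for all trajectories starting from it. Before $\theta'$, the continuous process $\delta(X)$ decreases on every interval on which it is positive. Hence it is nonpositive on $[\tau,\theta')$. With probability at least $1/2$, the trajectory is therefore outside $\oK$ throughout $[t_0/2,t_0]$. This excludes near-viability.

The last assertion follows from the coarea formula $\int_{K_{\eps}}dx/\uv=\int_0^{\eps}|\Sigma_y|\,dy/M_{-1}(\uv;y)$.
\end{proof}

\subsection{Proofs for Section \ref{SecSuff}}

\begin{proof}[Proof of Theorem \ref{ThmCtrl}]
Suppose that $\oK$ is not invariant, and take $Q$, $y_1$ and $X$ from Lemma \ref{LemLoc}. Set
\[
Y^*_t:=y_1\wedge\min_{t'\le t\wedge\theta}Y_{t'},\qquad r_t:=w_t^+\,\mathbf 1_{\{Y_t=Y_t^*,\ t<\theta\}} .
\]
The path $Y^*$ is Lipschitz and nonincreasing. On $(0,\theta)$, its derivative vanishes where $Y>Y^*$, and it equals $-w$ almost everywhere on $\{Y=Y^*\}$. Therefore $Y_t^*=y_1-\int_0^tr_{t'}\,dt'$. Moreover, $r_t\le\ov(\xi_t,Y_t^*)$ for $t<\theta$.

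For $\eps>0$, let $g(y):=(\eps+\|\ov(\cdot,y)\|_n)^{-1}$ and $I_\eps:=\int_0^{y_1}g(y)\,dy$. (Weights of this kind are used for the mixed-norm estimates of \cite[Theorem 4.3]{Kr20}.) By Proposition \ref{PropKrylov},
\begin{align*}
\P(Y_\theta=0)\,I_\eps&\le\E\int_0^\theta g(Y_t^*)\,r_t\,dt\le\E\int_0^\theta r_t^{1/N}g(Y_t^*)\,\ov(\xi_t,Y_t^*)^{n/N}dt\\
&\le C\Big(\int_0^{y_1}g(y)^N\|\ov(\cdot,y)\|_n^n\,dy\Big)^{1/N}\le CI_\eps^{1/N}.
\end{align*}
By (\ref{Norms}) and $(O_n)$, we have $I_\eps\to\infty$ as $\eps\to0$. Hence $\P(Y_\theta=0)=0$, a contradiction.
\end{proof}

For Theorem \ref{ThmFlux}, we need a regularized Green kernel that is symmetric and superharmonic in each variable.

\begin{lem}\label{LemKernel}
Let $m\ge4$. Let $a(\xi,y)$ be a symmetric $m\times m$ matrix, $\Lambda$-Lipschitz on $\R^m\times\R$, with $\Lambda^{-1}I\le a\le\Lambda I$. Set
\[
\mathcal PF:=\tfrac12\Tr[a(\xi,y)D_\xi^2F]+\Lambda|D_\xi F|+\Lambda|\partial_yF| .
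\]
There are $R_1,c,C>0$, depending only on $m$ and $\Lambda$, with the following property. For every $\eta\in(0,R_1]$, there is a smooth function $G(\xi,\xi',y)=G(\xi',\xi,y)>0$ such that, for $|\xi-\xi'|\le R_1$ and $\ell:=(|\xi-\xi'|^2+\eta^2)^{1/2}$,
\begin{equation}\label{Kernel}
G\le C\ell^{2-m},\qquad|\partial_yG|\le CG,\qquad\mathcal PG\le-c\,\eta^2\ell^{-m-2}-c\,\ell^{1-m}.
\end{equation}
\end{lem}

\begin{proof}
Let $A(\cdot,l)$ be the convolution of $a^{-1}$ with a standard mollifier of radius $l$ on $\R^{m+1}$. Since $a^{-1}$ is Lipschitz, $|A-a^{-1}|\le Cl$, $|DA|\le C$ and $|D^2A|\le C/l$, where the derivatives are taken in all variables, including $l$. Put $\zeta:=\xi-\xi'$ and
\[
\varrho^2:=\eta^2+\Big\langle A\Big(\Big(\frac{\xi+\xi'}2,y\Big),\ell\Big)\zeta,\zeta\Big\rangle .
\]
Then $\varrho$ is smooth, symmetric in $(\xi,\xi')$, and comparable to $\ell$. We have $|D_\xi\ell|\le1$ and $|D^2_\xi\ell|\le C/\ell$. Thus, for $\ell\le1$ and with $a=a(\xi,y)$,
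\[
D_\xi\varrho^2=2a^{-1}\zeta+O(\ell^2),\quad D_\xi^2\varrho^2=2a^{-1}+O(\ell),\quad\partial_y\varrho^2=O(\ell^2),\quad\langle a^{-1}\zeta,\zeta\rangle=\varrho^2-\eta^2+O(\ell^3).
\]
For $k\in\{m-2,m-3\}$, the chain rule gives
\[
\mathcal P\varrho^{-k}\le\frac{k(k+2-m)}2\varrho^{-k-2}-\frac{k(k+2)}2\eta^2\varrho^{-k-4}+C_1\varrho^{-k-1},
\]
with $C_1=C_1(m,\Lambda)$. Let $L:=4(C_1+1)$ and $G:=\varrho^{2-m}+L\varrho^{3-m}$. Since $\mathcal P$ is sublinear and $m\ge4$,
\[
\mathcal PG\le-\eta^2\varrho^{-m-2}+\big(C_1-\tfrac L2+LC_1\varrho\big)\varrho^{1-m}.
\]
Choose $R_1$ so small that $\ell\le1$ and $C_1\varrho\le1/4$. The bracket is then at most $-1$, which proves the third estimate. The other two follow from the comparability of $\varrho$ and $\ell$ and from the bound on $\partial_y\varrho^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFlux}]
\underline{Step 1} (Reduction). Let $m:=n+3$. In a box, $s_ts_t^*$ is a Lipschitz function of $(\xi_t,Y_t)$. Extend this function by composing it with the projection onto $\overline Q$, and append a $3\times3$ identity block. The resulting matrix $a$ satisfies the assumptions of Lemma \ref{LemKernel}, with a constant $\Lambda$ independent of $R$. At each border point, we choose $R$ so small that the cube $\mathcal C:=(-R,R)^m$ has diameter at most $R_1$.

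Suppose that $\oK$ is not invariant, and take $Q$, $y_1$ and $X$ from Lemma \ref{LemLoc}. Append to $\xi$ an independent three-dimensional Brownian motion starting from $0$. From now on, $\xi$ denotes the enlarged process, and $\theta$ is the minimum of $1$ and the exit time of $(\xi,Y)$ from $\mathcal C\times(0,R)$. By independence, we still have $\P(Y_\theta=0)>0$. We regard $\ov$ as constant in the new variables and take $\|\cdot\|_1$ over $\mathcal C$, so that (\ref{Norms}) remains true.

For $0<y\le y_1$, let $T_y:=\inf\{t\le\theta:Y_t=y\}$, with $\inf\emptyset=\infty$, and define
\[
\rho_y:=\P(T_y<\theta,\ \xi_{T_y}\in\cdot\,),\qquad\mathcal E(y):=\iint G(\xi,\xi',y)\,\rho_y(d\xi)\,\rho_y(d\xi').
\]
Here $G$ is the kernel of Lemma \ref{LemKernel}, with a parameter $\eta\le R$ to be chosen. The constants $c,C,C_0$ below do not depend on $\eta$, nor on the parameters $h$ and $\eps$ introduced later.

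\underline{Step 2} (The initial energy is bounded). Fix $\xi'\in\mathcal C$. By (\ref{Local}), the drift of $G(\xi_t,\xi',Y_t)$ is at most $\mathcal PG$ before $\theta$. By (\ref{Kernel}), the drift of $t^{m-1}G(\xi_t,\xi',Y_t)$ is then at most
\[
C(t/\ell)^{m-2}-c(t/\ell)^{m-1},
\]
which is bounded above by a constant. Stop at $T_{y_1}\wedge\theta\le1$, and note that $T_{y_1}\ge y_1/\Lambda$. We obtain $\int G(\xi,\xi',y_1)\rho_{y_1}(d\xi)\le C(\Lambda/y_1)^{m-1}=:C_0$. Hence $\mathcal E(y_1)\le C_0$.

\underline{Step 3} (Energy inequality). Let $0<y-h<y\le y_1$ and $\xi'\in\mathcal C$. On $\{T_y<\theta\}$, apply It\^o's formula between $T_y$ and $T_{y-h}\wedge\theta$. Using $G>0$ and (\ref{Kernel}), we get
\begin{equation}\label{OneStep}
\int G(\xi,\xi',y-h)\,\rho_{y-h}(d\xi)+\mathcal D_y(\xi')\le\int G(\xi,\xi',y)\,\rho_y(d\xi),
\end{equation}
where
\[
\mathcal D_y(\xi'):=c\,\eta^{-m}\,\E\int_{T_y\wedge\theta}^{T_{y-h}\wedge\theta}\mathbf 1_{\{|\xi_t-\xi'|\le2\eta\}}\,dt\ \ge0 .
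\]
We integrate (\ref{OneStep}) against $\rho_{y-h}$, then use $|\partial_yG|\le CG$ and the symmetry of $G$, and finally integrate (\ref{OneStep}) against $\rho_y$:
\begin{align*}
\mathcal E(y-h)&\le\iint G(\xi,\xi',y)\,\rho_y(d\xi)\rho_{y-h}(d\xi')\\
&\le e^{Ch}\iint G(\xi,\xi',y-h)\,\rho_{y-h}(d\xi)\rho_y(d\xi')\le e^{Ch}\Big(\mathcal E(y)-\int\mathcal D_y\,d\rho_y\Big).
\end{align*}
It follows that
\begin{equation}\label{Energy}
\int\mathcal D_y\,d\rho_y\le e^{Cy}\mathcal E(y)-e^{C(y-h)}\mathcal E(y-h).
\end{equation}

\underline{Step 4} (Lower bound on the dissipation). Fix $\eps>0$. Choose $\eta$ such that $|\ov(\xi,y')-\ov(\xi',y'')|\le\eps$ on $\overline{\mathcal C}\times[0,R]$ whenever $|\xi-\xi'|\le2\eta$ and $|y'-y''|\le\eta$. Partition $\mathcal C$ into equal cubes $J$ of diameter at most $\eta$ and volume $|J|\ge c\eta^m$. For $h\le\eta$, set
\[
\Gamma_h:=\{Y_\theta=0\}\cap\big\{|\xi_t-\xi_{t'}|\le\eta\ \text{ for all }t,t'\le\theta\text{ with }|t-t'|\le h/\eps\big\}.
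\]
By continuity of the paths, $\P(\Gamma_h)\to\P(Y_\theta=0)$ as $h\to0$. For $y$ as in Step 3, put
\[
v_J:=\eps+\min_{\overline J\times[y-h,y]}\ov,\qquad p_J:=\P(\Gamma_h\cap\{\xi_{T_y}\in J\})\le\rho_y(J).
\]
On $\Gamma_h\cap\{\xi_{T_y}\in J\}$, we have $T_y<T_{y-h}<\theta$, and we claim that $T_{y-h}-T_y\ge h/v_J$. Otherwise, since $h/v_J\le h/\eps$, the process $\xi$ would stay within $\eta$ of $\xi_{T_y}$ during $[T_y,T_{y-h}]$. Then $Y$ would cross $[y-h,y]$ with downward speed at most $v_J$ in a time shorter than $h/v_J$, which is impossible.

On the same event, $|\xi_t-\xi'|\le2\eta$ for all $\xi'\in J$ and $t\in[T_y,T_y+h/v_J]$. Thus $\mathcal D_y\ge ch\,p_J/(|J|v_J)$ on $J$. Since $|\mathcal C|\le1$, we also have $\sum_J|J|v_J\le\eps+\|\ov(\cdot,y')\|_1$ for every $y'\in[y-h,y]$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{Dissip}
\int\mathcal D_y\,d\rho_y\ge ch\sum_J\frac{p_J^2}{|J|v_J}\ge\frac{ch\,\P(\Gamma_h)^2}{\sum_J|J|v_J}\ge c\,\P(\Gamma_h)^2\int_{y-h}^y\frac{dy'}{\eps+\|\ov(\cdot,y')\|_1}.
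\end{equation}

\underline{Step 5}. Take $h=y_1/k$, and add (\ref{Energy}) and (\ref{Dissip}) over $y=2h,3h,\dots,kh$. Letting $k\to\infty$ and using Step 2, we obtain
\[
c\,\P(Y_\theta=0)^2\int_0^{y_1}\frac{dy}{\eps+\|\ov(\cdot,y)\|_1}\le e^{Cy_1}C_0 .
\]
By (\ref{Norms}) and $(O_1)$, the integral tends to infinity as $\eps\to0$. This contradicts $\P(Y_\theta=0)>0$.
\end{proof}

\subsection{Proofs for Section \ref{SecEx}}

\begin{proof}[Proof of Theorem \ref{ThmRearr}]
Rearrangements preserve power means. The first half of i and the second half of ii thus follow from Theorems \ref{ThmFlux} and \ref{ThmNec}. It remains to construct two rearrangements.

Let $v^*(\cdot,y)$ be the nondecreasing rearrangement of $v(\cdot,y)$ on $[0,1]$. It is continuous, because the law of $v(\cdot,y)$ has an interval as its support. Passing to $v^*$ does not increase uniform distances, so $v^*$ is jointly continuous. Call a continuous map $f:S^n\to[0,1]$ \textit{uniform} if it sends the uniform measure to Lebesgue measure. If $(f_y)_{0<y\le1/2}$ is a jointly continuous family of uniform maps, then
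\[
\tilde v(\omega,y):=v^*(f_y(\omega),y),\qquad\tilde v(\omega,0):=0,
\]
is a rearrangement of $v$. We fix one uniform map $\varphi$, for instance the normalized area of the cap $\{\omega':\omega_1'\le\omega_1\}$. We also set $Z(s):=2\operatorname{dist}(s,\mathbb Z)$.

\underline{Case 1}: $(O_1)$ fails. The maps $f^j:=Z(2^j\varphi)$, $j\ge0$, are uniform, and $f^{j+1}=Z\circ f^j$. For $\lambda\in[0,1]$, define
\[
Z_\lambda(s):=s\ \text{ for }0\le s\le\lambda,\qquad Z_\lambda(s):=\lambda+(1-\lambda)Z\Big(\frac{s-\lambda}{1-\lambda}\Big)\ \text{ for }\lambda<s\le1 .
\]
These maps preserve Lebesgue measure on $[0,1]$ and join $Z$ continuously to the identity. Hence any two of the maps $f^j$ are joined by a continuous path of uniform maps.

Choose $1/2=y_0>y_1>\cdots\to0$ such that $\frac12v^*(\cdot,y_k)\le v^*(\cdot,y)\le2v^*(\cdot,y_k)$ for $y\in[y_{k+1},y_k]$. With $d_k:=y_k-y_{k+1}$ and $\mu_k:=M_1(v;y_k)$, we have
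\[
\sum_k\frac{d_k}{\mu_k}\le2\int_0^{1/2}\frac{dy}{M_1(v;y)}<\infty .
\]
Fix $k$. The functions $g_j:=v^*(f^j,y_k)-\mu_k$ are uniformly bounded and have mean zero. By periodic averaging, they tend weakly to $0$ in $L^2(S^n)$ as $j\to\infty$. For $t>0$, the heat operator $e^{t\Delta/2}$ on $S^n$ is compact from $L^2$ to $C(S^n)$, and $\|e^{t\Delta/2}g_j\|_\infty\le Ce^{-ct}$. Therefore $\chi_j:=\int_0^\infty e^{t\Delta/2}g_j\,dt$ tends uniformly to $0$. Pick $j=j_k$ with $\|\chi_j\|_\infty\le d_k$.

Next, pick $y_k'\in(y_{k+1},y_k)$ with $y_k'-y_{k+1}\le2^{-k}\min_{S^n\times[y_{k+1},y_k]}v$. Let $f_y:=f^{j_k}$ on $[y_k',y_k]$. On $[y_{k+1},y_k']$, let $f_y$ follow a path of uniform maps joining $f^{j_{k+1}}$ to $f^{j_k}$.

Consider a trajectory starting in $K_{1/2}$. The process $Y$ decreases until $\tau$, and it spends a time at most $2^{-k}$ in $[y_{k+1},y_k']$. The first times $S$ and $S'$ at which $Y\le y_k$ and $Y\le y_k'$ are bounded. For $j=j_k$, the process $\chi_j(\Theta_t)+\int_0^tg_j(\Theta_s)\,ds$ is a martingale, so
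\[
d_k\ge\E\int_S^{S'}\tilde v(\Theta_t,Y_t)\,dt\ge\tfrac12\E\int_S^{S'}\big(\mu_k+g_j(\Theta_t)\big)dt\ge\tfrac12\mu_k\E[S'-S]-d_k .
\]
Consequently, $\E\tau\le\sum_k(4d_k/\mu_k+2^{-k})<\infty$.

\underline{Case 2}: $(O_{-1})$ holds. This time, choose $1/2=y_0>y_1>\cdots\to0$ with $\int_{y_{k+1}}^{y_k}dy/M_{-1}(v;y)=2$. Let $d_k:=y_k-y_{k+1}$, and let $c_k>0$ be the minimum of $v$ on $S^n\times[y_{k+1},y_k]$. Let $\mathcal H_k$ be the compact set of curves $\gamma:[y_{k+1},y_k]\to S^n$ satisfying $|\gamma(y)-\gamma(y')|\le k(|y-y'|/c_k)^{1/3}$. For an integer $L$, set
\[
f_y^L:=Z\Big(\varphi+L\,\frac{y_k-y}{d_k}\Big),\qquad\mathcal T_L(\gamma):=\int_{y_{k+1}}^{y_k}\frac{dy}{v^*\big(f^L_y(\gamma(y)),y\big)} .
\]
The function $s\mapsto1/v^*(Z(s),y)$ is $1$-periodic, with mean $1/M_{-1}(v;y)$. By periodic averaging, $\mathcal T_L(\gamma)\to2$ as $L\to\infty$, for each continuous $\gamma$. The functionals $\mathcal T_L$ are equicontinuous, so the convergence is uniform on $\mathcal H_k$. Pick $L_k$ with $\mathcal T_{L_k}\ge1$ on $\mathcal H_k$, and let $f_y:=f_y^{L_k}$ on $[y_{k+1},y_k]$. These maps are uniform. They agree at the levels $y_k$ because each $L_k$ is an integer.

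Almost every path of $X$ is locally $1/3$-H\"older, since the coefficients are bounded. Suppose that such a path starts in $\oK$ and has $\tau<\infty$. On a left neighborhood of $\tau$, the function $Y$ is $C^1$ and strictly decreasing. Its inverse $t(y)$ is $1/c_k$-Lipschitz on $[y_{k+1},y_k]$. For all large $k$, the curve $\gamma(y):=\Theta_{t(y)}$ thus belongs to $\mathcal H_k$, and $t(y_{k+1})-t(y_k)=\mathcal T_{L_k}(\gamma)\ge1$. This contradicts $\tau<\infty$.
\end{proof}

Two elementary facts are used in the remaining proofs. First, a profile is $\alpha$-H\"older if it is locally Lipschitz for $y>0$, with $v\le Cy^\alpha$ and $|Dv|\le Cy^{\alpha-1}$. Second, a feedback that is smooth on $\{0<y\le1/2\}$, with values in a convex set $U$, extends to a locally Lipschitz feedback on $\oK$. In our examples, it defines a trajectory up to $\tau$, which we continue with a constant control.

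\begin{proof}[Proof of Proposition \ref{PropHolder}]
\underline{Assertions i and ii}. For $\kappa\in(0,1]$, let $U$ be the set of symmetric matrices $u$ with $\sqrt\kappa\,I\le u\le I$. Take $\sigma=|x|Pu$ and $b=-\frac12\Tr[Pu^2]\,x+v\,\omega$. Then
\[
d\Theta_t=Pu_t\,dW_t-\tfrac12\Tr[Pu_t^2]\,\Theta_t\,dt,\qquad dY_t=-v(\Theta_t,Y_t)\,dt .
\]
Assumption (T) holds, $\partial K$ is absorbing, and for $\kappa=1$ we recover (\ref{Model}). We construct an example whenever some $k\in\{1,\dots,n\}$ satisfies
\begin{equation}\label{Bessel}
d_0:=1+\kappa(k-1)<\min\{2,k/p\}.
\end{equation}
Assertion i is the case $k=\kappa=1$. Assertion ii is the case $k=n$ with $\kappa$ small. For $N\ge3$ and $p=1$, one may take $k=2$ and any $\kappa<1$.

Choose $s$ and $\mu$ with $d_0<2(1-s)<\mu<\min\{2,k/p\}$, so that $0<s<1/2$. Choose $A\ge2$ with $2(1-s)\big(\frac{A-1}{A+1}\big)^2>d_0$. Put $\eps:=(1-\alpha)/2$ and
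\[
q:=\omega_1^2+\dots+\omega_k^2,\qquad l:=y^\eps,\qquad v:=y\,l^{-\mu}\,\psi\Big(\frac q{Al^2}\Big).
\]
Then $v\le y^\alpha$ and $|Dv|\le Cy^{\alpha-1}$. The set $\{q\le2Al^2\}\subset S^n$ has measure at most $Cl^k$. Hence $M_p(v;y)\le Cy\,l^{k/p-\mu}\le Cy$.

The spherical gradient of $q$ satisfies $|\nabla q|^2=4q(1-q)$. Let $z:=q+l^2$ and $\vartheta:=q(1-q)/z\in[0,1]$. We use the feedback
\[
u:=\Big(\kappa I+(1-\kappa)\frac{\nabla q\,\nabla q^*}{4z}\Big)^{1/2}\in U,
\]
which is a smoothed form of the radial coefficients of Gilbarg and Serrin \cite{GS}. Let $\Pi$ be the projection onto the first $k$ coordinates. The drift of $q(\Theta_t)$ is
\[
\Tr[\Pi Pu^2P]-q\Tr[Pu^2]\le\kappa k+1-\kappa=d_0 .
\]
Its quadratic variation has rate $|u\nabla q|^2=4z\vartheta(\kappa+(1-\kappa)\vartheta)\ge4z\vartheta^2$. Since $l$ does not increase, the drift of $z^s$ is at most
\[
s\,z^{s-1}\big(d_0-2(1-s)\vartheta^2\big).
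\]
If $Al^2\le q\le1/A$, then $\vartheta\ge\frac{A-1}{A+1}$ and $z\le1$, so this drift is at most a negative constant. If $q\le Al^2$, it is at most $l^{2s-2}$.

Now let $\nu:=\mu+2s-2>0$. Then $\frac d{dt}l^\nu=-\nu\eps\,l^{2s-2}\psi(q/(Al^2))$. It follows that
\[
H:=z^s+\frac2{\nu\eps}\,l^\nu\ge0
\]
has drift at most $-c<0$ up to the time $S:=\tau\wedge\inf\{t:q(\Theta_t)\ge1/A\}$. Hence $\E S<\infty$ and $\P(S<\tau)\le A^sH_0$. If the initial point has $q=0$ and $y$ small, then $A^sH_0<1$, and so $\P(\tau<\infty)>0$.

\underline{Assertion iii}. Let $r:=-p\in(0,1)$. Choose $\eps\in(0,1/4)$ so small that $a:=\eps(1/r-1)$ satisfies $a+5\eps\le1-\alpha$. Define
\[
\Phi:=\arccos\omega_1+y^{-4\eps},\qquad v:=y^{1+\eps}+y^{1-a}\big(1-\psi(y^{-\eps}\sin\Phi)\big).
\]
The function $\arccos\omega_1$ is Lipschitz on $S^n$. Thus $|Dv|\le Cy^{-a-5\eps}$, and $v$ is $\alpha$-H\"older. The law of $\arccos\omega_1$ has a bounded density, so the set $\{|\sin\Phi|\le2y^\eps\}\subset S^n$ has measure at most $Cy^\eps$. The mean of $v^{-r}$ is therefore at most
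\[
y^{-r(1-a)}+Cy^{\eps-r(1+\eps)}=(1+C)\,y^{-r(1-a)} .
\]
This gives $M_p(v;y)\ge cy^{1-a}$.

Suppose that a locally $1/3$-H\"older path starting in $\oK$ has $\tau<\infty$. Along a left neighborhood of $\tau$, the function $\Phi$ is continuous and tends to infinity. For large $k$, let $t_k$ be the first time in this neighborhood at which $\Phi=k\pi$. Let $l_k:=Y_{t_k}^\eps$, so that $l_k^{-4}=k\pi+O(1)$. Let $t_k'\in(t_k,t_{k+1})$ be the first time after $t_k$ at which $|\Phi-k\pi|=Y^\eps$. On $[t_k,t_k']$, we have $\dot Y=-Y^{1+\eps}$, that is, $Y_t^{-\eps}=l_k^{-1}+\eps(t-t_k)$. If $t_k'-t_k\le l_k^4$, then at time $t_k'$
\[
(1+o(1))\,l_k=Y^\eps=|\Phi-k\pi|\le(l_k^{-1}+\eps l_k^4)^4-l_k^{-4}+O(l_k^{4/3})=(4\eps+o(1))\,l_k .
\]
This is impossible for large $k$. Hence $t_{k+1}-t_k\ge l_k^4\sim1/(k\pi)$ for all large $k$, which contradicts $\tau<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropNormal}]
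Let $U:=\{u\in\R^N:|u|\le2\}$, $\sigma:=|x|P+y\,\omega u^*$ and $b:=-\frac n2x+v\,\omega+y\,Pu$. Then
\[
d\Theta_t=P\,dW_t-\tfrac n2\Theta_t\,dt,\qquad dY_t=-v(\Theta_t,Y_t)\,dt-Y_t\langle u_t,dW_t\rangle .
\]
Condition (T2) and the bound $|\sigma^*D\delta|\le2\delta$ hold, and $-\mathcal L^u\delta=v$. The quotient of $Y$ by the stochastic exponential of $-\int\langle u,dW\rangle$ is nonincreasing, and it is constant while nonpositive. Thus $\partial K$ is absorbing.

Let $L:=2p+1$, $\eps:=(1-\alpha)/(L+2)$ and
\[
\Phi:=y^{-\eps}e^{\eps\omega_1},\qquad\chi:=\psi(\Phi^L\sin\pi\Phi),\qquad v:=y\,(n+V).
\]
We take $V:=\Phi\chi$ for assertion i and $V:=\Phi^{1/2}(1-\chi)^2$ for assertion ii. In both cases, $v\le Cy^{1-\eps}$ and $|Dv|\le Cy^{-\eps(L+2)}$, so $v$ is $\alpha$-H\"older.

On $\Sigma_y$, both $\Phi$ and $\partial\Phi/\partial\omega_1$ are comparable to $l:=y^{-\eps}$. The condition $\chi\ne0$ therefore confines $\omega_1$ to $O(l)$ intervals of length $O(l^{-L-1})$. An interval of length $\lambda$ corresponds to a subset of $S^n$ of measure $O(\sqrt\lambda)$. Hence $\{\chi\ne0\}$ has measure $O(l^{-p})$. This gives $M_p(v;y)\le Cy$ in case i, and $M_{-p}(v;y)\ge cy\,l^{1/2}=cy^{1-\eps/2}$ in case ii.

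We use the feedback $u:=-Pe_1+(1-\chi)\,\omega$. It cancels the tangential noise in $\ln\Phi$. With the Brownian motion $dB_t:=\langle\Theta_t,dW_t\rangle$, It\^o's formula gives, while $0<Y<1/2$,
\[
d\Phi=\eps\Phi\big[(V+\beta_t)\,dt+(1-\chi)\,dB_t\big],\qquad\beta_t:=n-\tfrac n2\langle\Theta_t,e_1\rangle+\tfrac12|u_t|^2+\tfrac\eps2(1-\chi)^2\in\big[\tfrac12,C\big].
\]
We only consider integers $j$ larger than $\Phi_0$ and larger than all values of $\Phi$ on $\Sigma_{1/2}$. (If $X_0\notin K_{1/2}$, the first requirement is void.) Let $T_j$ be the first time at which $\Phi=j$, so that $T_j\uparrow\tau$. Near each integer, $\chi=1$ and $\Phi$ is strictly increasing. Hence $\Phi-j\in[0,1]$ on $[T_j,T_{j+1}]$.

In case i, start from a point where $\Phi$ is a large integer. On $[T_j,T_{j+1}]$, and likewise on the initial passage to the next integer, the process $(\Phi-j)+(\Phi-j)^2\in[0,2]$ has drift at least
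\[
\eps\Phi^2\chi+\eps^2\Phi^2(1-\chi)^2\ge\tfrac34\eps^2j^2 .
\]
The passage from $j$ to $j+1$ thus takes an expected time at most $3/(\eps j)^2$. Therefore $\E\tau<\infty$.

In case ii, start from any point of $\oK$. On $[T_j,T_{j+1}]$, the nonnegative process $(\Phi-j)-\frac14(\Phi-j)^2$ goes from $0$ to $3/4$. For large $j$, its drift is at most
\[
\eps\Phi\big(\Phi^{1/2}(1-\chi)^2+C\big)-\tfrac14\eps^2\Phi^2(1-\chi)^2\le C'j .
\]
For every $t>0$ and all large $j$, it follows that
\[
\frac3{4j}\,\P(\tau\le t)\le\frac3{4j}\,\P(T_{j+1}\le t)\le C'\,\E[T_{j+1}\wedge t-T_j\wedge t].
\]
The right-hand sides have sum at most $C't$, while $\sum_j1/j=\infty$. Hence $\P(\tau\le t)=0$ for every $t$, and $\oK$ is viable.
\end{proof}

\end{document}
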